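# The complexity of solving strongly monotone equations through the residual norm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how fast a continuously differentiable, Lipschitz and strongly monotone system $F(x)=0$ in $\mathbb R^n$ can be solved by a method that sees only the merit function $\frac12\|F\|^2$. The Lipschitz and monotonicity constants are known, and $\kappa$ is their ratio. A randomized inertial residual algorithm (`RIRA`) reduces the residual norm by a factor $\varepsilon$, with probability at least $3/4$, using $\mathcal O(\kappa^3\log\varepsilon^{-1})$ gradients of the merit function or $\mathcal O(n\kappa^3\log\varepsilon^{-1})$ residual norms. The gradient bound is optimal: for large $\kappa$, small $\varepsilon$ and sufficiently large $n$, every randomized method needs $\Omega(\kappa^3\log\varepsilon^{-1})$ evaluations, even if each returns all derivatives of the merit function. For every $\kappa>1$, a deterministic method that sees only residual norms needs, in the worst case, a number of evaluations exponential in $n$. If the merit function has a Lipschitz gradient, with a constant of the same order as for affine systems, inertia lowers the $\kappa^2$ bound of gradient descent to $\kappa^{3/2}$.

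**KEYWORDS**

Monotone equations; residual norm; inertial technique; derivative-free optimization; lower complexity bound

## 1. Introduction

This paper studies the cost of solving the *strongly monotone equations*

$$F(x)=0,\quad x\in\mathbb R^n, \tag{1}$$

through the merit function $f(x):=\frac12\|F(x)\|^2$, where $\|\cdot\|$ is the Euclidean norm. The mapping $F$ is $L$-Lipschitz and $\mu$-strongly monotone, and $\kappa:=L/\mu$. Given an initial point $x_0$, we call $x$ an *$\varepsilon$-approximate solution* if $\|F(x)\|\le\varepsilon\|F(x_0)\|$.

The residual norm guides many solvers for (1). It decides which trial points are accepted in [1,2], and it is minimized directly by Hamiltonian gradient descent [3]. Kimiaei, Ibrahim and Ghaderi [4] add to the projection method of Solodov and Svaiter [5] an inertial step built from stored points of small residual norm; see [6] for later subspace methods. Their complexity analysis treats $f$ as the objective of a direct search. However, their algorithm also uses the vector $F(x)$. It therefore remains unclear how far the residual norm alone can lead a method, and what inertia can gain from it.

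Two cases are understood. If the vector $F(x)$ is available, restarting the method of [7] gives the bound $\mathcal O(\kappa\log\varepsilon^{-1})$, and linear dependence on $\kappa$ is unavoidable [8]. If $F$ is affine, the conjugate gradient method applied to $f$ has the same bound. In the affine case, passing to the merit function thus loses nothing in order.

For nonlinear $F$, the function $f$ need not be convex, but it satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu^2f$. If $\nabla f$ is $H$-Lipschitz, gradient descent needs $\mathcal O(H\mu^{-2}\log\varepsilon^{-1})$ steps [3,9]. Yue, Fang and Lin [10] showed that this order cannot be improved on the class of all smooth Polyak–Łojasiewicz functions.

Without a bound on $H$, the closest results come from nonsmooth nonconvex optimization [11–13]. Randomized methods find a convex combination of gradients of norm at most $\theta$, taken in a ball of radius $r$, with $\mathcal O(\Delta L^2r^{-1}\theta^{-3})$ gradients, where $\Delta$ is the initial gap. Halving $\|F\|$ in this way requires $\theta\asymp\mu$ and $r\asymp\|F\|/(\kappa L)$, which gives $\mathcal O(\kappa^4)$ gradients. Jordan et al. [14] showed that deterministic methods have no dimension-free bound for this stationarity problem. For methods using function values only, polynomial bounds are known in the smooth case [15,16], and Kerger [17] proved a nearly quadratic deterministic lower bound in the nonsmooth convex case. The hard functions in these papers are not constructed as residual norms of monotone mappings, so the lower bounds do not transfer to (1).

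### 1.1. Contribution

We prove the following results for continuously differentiable $F$ with known $\mu$ and $L$.

**(i)** The dimension-free randomized complexity of solving (1) through its merit function is $\Theta(\kappa^3\log\varepsilon^{-1})$, for large $\kappa$ and small $\varepsilon$. An inertial method attains it using gradients of $f$ (Theorem 4.4). In sufficiently high dimension, access to all derivatives of $f$ does not improve it (Theorem 5.5).

**(ii)** With residual norms alone, the same method needs $\mathcal O(n\kappa^3\log\varepsilon^{-1})$ evaluations (Theorem 4.4). For every fixed $\kappa>1$, deterministic methods need $e^{\Omega(n)}$ evaluations in the worst case to obtain any reduction (Theorem 5.6).

**(iii)** If $\nabla f$ is $H$-Lipschitz with $H\ge L^2$, the method needs $\mathcal O(\sqrt{\kappa H}\,\mu^{-1}\log\varepsilon^{-1})$ gradients (Theorem 4.4). For $H\asymp L^2$ this is $\mathcal O(\kappa^{3/2}\log\varepsilon^{-1})$, which is below the barrier of [10].

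To our knowledge these bounds are new. The lower bounds do not apply to methods that use the vector $F(x)$ or the Jacobian matrix, such as the method of [4] or the Gauss–Newton method.

Several tools are borrowed. Random points on a step appear in [11,12], and exponentially distributed extrapolation in [18,19]. The two-point gradient estimator follows [13,20,21]. Hiding coordinates by a maximum with offsets and by a random rotation follows [22,23]. What is specific to this paper is a Lyapunov function containing the unobserved vector $F(x)$, a hard function that decreases along a monotone field, and a lifting that turns this function into a residual norm.

### 1.2. Organization of the paper

Section 2 fixes the assumptions and the evaluation models. Section 3 describes `RIRA`, and Section 4 proves its convergence and complexity. Section 5 constructs the worst-case problems and proves the lower bounds. Section 6 concludes.

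## 2. Preliminaries

Let $J(x)$ denote the Jacobian of $F$, so that $\nabla f=J^TF$. Throughout, $n\ge2$ and the following hold.

**(A1)** $F$ is continuously differentiable and $\|J(x)\|\le L$ for all $x$.

**(A2)** $v^TJ(x)v\ge\mu\|v\|^2$ for all $x,v$, where $\mu>0$.

The next assumption is used only where stated.

**(A3)** $\nabla f$ is $H$-Lipschitz on $\mathbb R^n$, where $H\ge L^2$.

Affine mappings satisfy (A3) with $H=L^2$. In general (A1)–(A2) give no bound on $H$, as the components $F_i(x)=2x_i+\sin(Mx_i)/M$ with large $M$ show.

### 2.1. Evaluation models

An algorithm knows $n,\mu,L,\varepsilon$ and $x_0$. It chooses each evaluation point, and finally its output, as a measurable function of the previous answers and, if randomized, of a random seed. There is no restriction on its memory or on the location of its points. At a point $x$,

- a *norm evaluation* returns $\|F(x)\|$;
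- a *gradient evaluation* returns $f(x)$ and $\nabla f(x)$;
- a *full evaluation*, for $F\in C^\infty$, returns $f(x)$ and all derivatives of $f$ at $x$.

### 2.2. Two facts about the sphere

Let $u$ be uniform on the unit sphere of $\mathbb R^n$. For $v\ne0$ and $t>0$,

$$\Pr\big(|u^Tv|\ge t\|v\|\big)\le2e^{-nt^2/2}; \tag{2}$$

see [24, Lemma 2.2]. For continuously differentiable $\varphi$, the Poincaré inequality on the sphere gives

$$\operatorname{Var}\varphi(u)\le(n-1)^{-1}\,\mathbb E\|\nabla\varphi(u)\|^2. \tag{3}$$

## 3. Randomized inertial residual algorithm

`RIRA` evaluates $f$ near an inertial point with a random extrapolation step size. Its parameters are the friction $\gamma\in(0,1)$, the step sizes $\alpha:=\kappa\gamma^2/L^2$ and $\tau\ge0$, and the difference radius $\delta\ge0$.

**Algorithm 1** `RIRA`

**(S0) (Initialization)** Set $d_0=0$. For $k=0,1,\dots$ perform (S1)–(S3).

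**(S1) (Inertial point)** Draw $e_k$ from the exponential distribution with mean 1, and set $w_k=x_k+e_kd_k$.

**(S2) (Gradient or its estimate)** With gradient evaluations, set $g_k=\nabla f(w_k)$; in this case $\delta:=0$ and $\nu:=1$. With norm evaluations, take $\delta>0$ and $\nu:=n$, draw $u_k$ uniformly from the unit sphere, and set

$$g_k=\frac n{2\delta}\big(f(w_k+\delta u_k)-f(w_k-\delta u_k)\big)u_k .$$

**(S3) (Update)** Set $x_{k+1}=w_k-\tau g_k$ and $d_{k+1}=(1-\gamma)(d_k-\alpha g_k)$.

All draws are independent. We use two parameter rules.

**(R1)** $\gamma=1/(512\nu\kappa^2)$ and $\tau=0$.

**(R2)** $\gamma=L/(2\sqrt{\kappa H})$ and $\tau=1/H$. This rule requires (A3) and gradient evaluations.

Under (R1), the inertial point is a random positive extrapolation of the last update, and no line search is performed.

## 4. Convergence analysis and complexity

In the proofs of this section we divide $F$ by $L$, so that $L=1$ and $\mu=1/\kappa$. Put

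$$b:=\gamma/\alpha,\quad\text{so that}\quad b\gamma=\mu .$$

Let $\bar f(x)$ be the average of $f$ over the ball of radius $\delta$ about $x$, with $\bar f=f$ if $\delta=0$. The Lyapunov function is

$$\mathcal E(x,d):=\bar f(x)+\frac{\|d\|^2}{2\alpha}+\frac b{32}F(x)^Td. \tag{4}$$

The algorithm cannot evaluate its last term. That term rewards alignment of $d$ with the unknown direction $-F(x)$.

### 4.1. Some auxiliary results

**Lemma 4.1.** *Assume (A1)–(A2) with $L=1$. Then:*

**(i)** *Given $w_k$ and the earlier draws, $g_k$ has mean $\nabla\bar f(w_k)$ and second moment at most $4\nu(\|F(w_k)\|^2+\delta^2)$.*

**(ii)** $F(x)^T\nabla\bar f(x)\ge\mu\|F(x)\|^2-\delta\|F(x)\|$.

**(iii)** *If $e$ is exponential with mean 1, then $\mathbb E\bar f(x+ed)-\bar f(x)=\mathbb E\nabla\bar f(x+ed)^Td$.*

**(iv)** $\frac18\|F(x)\|^2-\frac12\delta^2\le\mathcal E(x,d)\le2\|F(x)\|^2+\|d\|^2/\alpha+\delta^2$.

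**Proof.** (i) For gradient evaluations, use $\|\nabla f\|\le\|F\|$. For norm evaluations, the mean follows from the divergence theorem. By the symmetry of $u_k$ and (3), the second moment is at most

$$\frac{n^2}{\delta^2}\operatorname{Var}f(w_k+\delta u_k)\le\frac{n^2}{n-1}\big(\|F(w_k)\|+\delta\big)^2 .$$

(ii) For $\|z-x\|\le\delta$,

$$F(x)^T\nabla f(z)=F(x)^TJ(z)F(x)+(F(z)-F(x))^TJ(z)F(x)\ge\mu\|F(x)\|^2-\delta\|F(x)\|.$$

Average over $z$.

(iii) Integrate by parts. The function $\bar f$ grows at most quadratically.

(iv) We have $\frac14\|F\|^2-\frac12\delta^2\le\bar f\le\|F\|^2+\delta^2$. Since $b^2\alpha=\mu\le1$, the last term of (4) is at most $\|d\|^2/(2\alpha)+\|F\|^2/2048$ in absolute value. □

**Proposition 4.2.** *Assume (A1)–(A2) with $L=1$, and use (R1) or (R2). With $\mathcal E_k:=\mathcal E(x_k,d_k)$ and $\lambda:=\gamma/(256\kappa)$,*

$$(1+\lambda)\,\mathbb E\mathcal E_{k+1}\le\mathbb E\mathcal E_k+11\lambda\kappa^2\delta^2. \tag{5}$$

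**Proof.** Condition on $(x_k,d_k)$ and drop the index $k$. Write $r:=\|F(w)\|$ and $\tilde d:=d-\alpha g$. We pass from $(x,d)$ to $(x_{k+1},d_{k+1})$ through $(w,d)$, $(w,\tilde d)$ and $(w,d_{k+1})$. By Lemma 4.1(i)–(iii) and (A1),

$$\begin{aligned}
\mathbb E\mathcal E(w,d)-\mathcal E(x,d)&\le\mathbb E\nabla\bar f(w)^Td+\tfrac b{32}\|d\|^2,\\
\mathbb E[\mathcal E(w,\tilde d)-\mathcal E(w,d)]&\le\mathbb E\big[-\nabla\bar f(w)^Td+\tfrac\alpha2\|g\|^2-\tfrac\gamma{32}(\mu r^2-\delta r)\big],\\
\mathcal E(w,d_{k+1})-\mathcal E(w,\tilde d)&\le-\tfrac b2\|\tilde d\|^2+\tfrac\mu{32}r\|\tilde d\|,\\
\mathcal E_{k+1}-\mathcal E(w,d_{k+1})&\le\bar f(x_{k+1})-\bar f(w)+\tfrac b{32}\tau\|g\|\|\tilde d\|.
\end{aligned}$$

The terms $\nabla\bar f(w)^Td$ cancel in the sum. We bound the remaining terms using

$$\|d\|^2\le2\|\tilde d\|^2+2\alpha^2\|g\|^2,\qquad \delta r\le\tfrac14\mu r^2+\delta^2/\mu,$$

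$$\mu r\|\tilde d\|\le b\|\tilde d\|^2+\tfrac14\gamma\mu r^2,\qquad \tau\|g\|\|\tilde d\|\le\|\tilde d\|^2+\tfrac14\tau^2\|g\|^2 .$$

This gives

$$\mathbb E\mathcal E_{k+1}\le\mathcal E_k-\tfrac{3b}8\mathbb E\|\tilde d\|^2-4\lambda\mathbb Er^2+8\lambda\kappa^2\delta^2+\mathcal R, \tag{6}$$

where

$$\mathcal R:=\mathbb E\Big[\bar f(x_{k+1})-\bar f(w)+\big(\alpha+\tfrac{b\tau^2}{128}\big)\|g\|^2\Big].$$

*Case 1: (R1).* Here $x_{k+1}=w$ and $4\nu\alpha=2\lambda$. Lemma 4.1(i) gives $\mathcal R\le2\lambda(\mathbb Er^2+\delta^2)$.

*Case 2: (R2).* Here $\alpha=1/(4H)$ and $b\le2H$. By (A3), $f(x_{k+1})\le f(w)-\|g\|^2/(2H)$. Hence $\mathcal R\le0$.

In both cases $\|F(x_{k+1})\|\le r$. Since $\lambda/\alpha\le3b/8$, Lemma 4.1(iv) yields

$$\lambda\mathcal E_{k+1}\le2\lambda r^2+\tfrac{3b}8\|\tilde d\|^2+\lambda\delta^2 .$$

Taking expectations and adding this to (6) proves (5). □

### 4.2. Convergence analysis

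**Theorem 4.3.** *Assume (A1)–(A2), use (R1) or (R2), and let $\lambda=\gamma/(256\kappa)$. Then*

$$\mathbb E\|F(x_k)\|^2\le8(1+\lambda)^{-k}\|F(x_0)\|^2+100\kappa^2L^2\delta^2 .$$

**Proof.** From (5), $\mathbb E\mathcal E_k\le(1+\lambda)^{-k}\mathcal E_0+11\kappa^2\delta^2$. Moreover, $\mathcal E_0=\bar f(x_0)\le\|F(x_0)\|^2+\delta^2$. Apply the left inequality of Lemma 4.1(iv). □

### 4.3. Complexity results

**Theorem 4.4.** *Assume (A1)–(A2), and let $0<\varepsilon\le1/2$. With probability at least $3/4$,* `RIRA` *finds an $\varepsilon$-approximate solution with*

**(i)** $\mathcal O(\kappa^3\log\varepsilon^{-1})$ *gradient evaluations, under (R1);*

**(ii)** $\mathcal O(n\kappa^3\log\varepsilon^{-1})$ *norm evaluations, under (R1) with $\delta=\varepsilon\|F(x_0)\|/(30\kappa L)$;*

**(iii)** $\mathcal O(\sqrt{\kappa H}\,\mu^{-1}\log\varepsilon^{-1})$ *gradient evaluations, under (A3) and (R2).*

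*The implied constants are absolute.*

**Proof.** We have $\lambda^{-1}=2^{17}\nu\kappa^3$ under (R1), and $\lambda^{-1}=512\sqrt{\kappa H}/\mu$ under (R2). For $k\ge2\lambda^{-1}\log(64/\varepsilon^2)$, Theorem 4.3 gives $\mathbb E\|F(x_k)\|^2\le\frac14\varepsilon^2\|F(x_0)\|^2$. Markov's inequality completes the proof. □

## 5. Worst-case problems and lower complexity bounds

A function can be a residual norm only if it decreases along the flow of a monotone field. We first build a pair of this kind. The field transports a front along a chain of coordinates, and the function reveals one new coordinate per evaluation. Passing about $\kappa^2$ coordinates lowers the function by a fraction of about $1/\kappa$, which is the origin of the exponent 3. We then add one hidden coordinate that makes the function an exact residual norm.

In this section $c,C$ denote positive absolute constants that may change from line to line. The initial point is $0$, subscripts denote coordinates, and a prime on a mapping denotes its derivative. The letters $b,\delta,\lambda$ are reused.

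### 5.1. A chain with a moving front

Fix $0<\sigma\le1/2$ and an integer $m\ge1$. Put

$$h:=\sigma^2,\qquad W_j:=(1-\sigma h)^{j-1},\qquad a_j:=\sigma\sqrt{W_j}\qquad(j\ge1),$$

so that $\sigma h\sum_{i\ge j}W_i=W_j$. For $y\in\mathbb R^m$, define

$$z_j:=1-y_j/a_j\ \ (j\le m),\qquad z_j:=1\ \ (j>m),$$

and the moving averages

$$s_1:=0,\qquad s_{j+1}:=s_j+h(z_j-s_j).$$

If $\bar z$ belongs to another point $p$, then $\|y-p\|^2=h\sum_iW_i(z_i-\bar z_i)^2$. By the Cauchy–Schwarz inequality,

$$\sigma h\sum_{i\ge j}W_i|z_i-\bar z_i|\le\sqrt{\sigma W_j}\,\|y-p\|. \tag{7}$$

Define $B(y)_j:=-a_j(z_j-s_j)$ for $j\le m$. Then $B(y)=A(y-a)$, where $a=(a_1,\dots,a_m)$, $A=I-T$, and $T$ is strictly lower triangular with

$$T_{ji}=h(1-h)^{j-i-1}a_j/a_i\qquad(i<j).$$

Let $P$ be the Euclidean projection onto the polytope

$$\mathcal C:=\{y:0\le z_1\le\dots\le z_m\le1\},$$

and let $\Gamma(y):=\max_{p\in\mathcal C}\big(p^Ty-\frac12\|p\|^2\big)$. Then $0\in\mathcal C$, $\nabla\Gamma=P$, and $\|y-Py\|^2=\|y\|^2-2\Gamma(y)$.

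**Lemma 5.1.**

**(i)** $\|A\|\le2$, $\ v^TAv\ge\frac12\|Av\|^2+\frac\sigma4\|v\|^2$, *and* $|v_j|\le\|Av\|+\sigma\|v\|$.

**(ii)** *On $\mathcal C$ we have $0\le s_j\le s_{j+1}\le z_j$. Moreover, $(y-Py)^TB(Py)\ge0$ for all $y$.*

**(iii)** *On the set where $y_{k+1},\dots,y_m\le0$, the function $\Gamma$ does not depend on these coordinates.*

**Proof.** (i) Let $\theta:=\sqrt{1-\sigma h}\le1-\sigma h/2$. The row and column sums of $T$ are at most $h\theta/(h\theta+1-\theta)\le1/(1+\sigma/2)$. Hence $\|T\|^2\le1-\sigma/2$. Now use

$$2v^TAv=\|Av\|^2+\|v\|^2-\|Tv\|^2 .$$

The last claim holds because each row of $T$ has Euclidean norm at most $\sqrt h=\sigma$.

(ii) The first claim follows by induction. For $p\in\mathcal C$, the $z$-coordinates of $p-B(p)$ are the averages $s_j$ of $p$. Thus $p-B(p)\in\mathcal C$, and the projection inequality gives the second claim.

(iii) Points of $\mathcal C$ have nonnegative coordinates. Setting $p_{k+1}=\dots=p_m=0$ keeps $p$ in $\mathcal C$ and does not decrease the maximized expression. □

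Let $\psi$ and $\bar\psi$ be the projections of $\mathbb R$ onto $[0,\frac12]$ and $[0,2]$. Define

$$Q:=\sigma h\sum_{i\ge1}W_i\psi(z_i)^2,\qquad V_j:=\sigma W_j\bar\psi(z_j)+200\sigma h\sum_{i\ge j}W_i\big(\psi(z_i)-\tfrac14\big),$$

$$\phi:=\Big(Q+\max_{1\le j\le m+1}V_j\Big)^{1/2}.$$

The term $Q$ will decrease along the flow of $-B$ when the front is spread out. The maximum will decrease when the front is sharp.

**Lemma 5.2.** *There is $\eta_0=\eta_0(\sigma,m)>0$ such that the following hold, with $D:=\|y-Py\|$.*

**(i)** $\sqrt{W_{m+1}}\le\phi\le8$ *and* $\|B(Py)\|\le2\phi+2D$.

**(ii)** *$\phi$ is Lipschitz, and $(\nabla\phi^Tv)^2\le Cv^TAv$ almost everywhere.*

**(iii)** *For $1\le k\le m$, on the set where $|y_k|,\dots,|y_m|\le\eta_0$, the function $\phi$ does not depend on $y_{k+1},\dots,y_m$.*

**(iv)** *For almost every $y$ with $|y_m|\le\eta_0$,*

$$\nabla\phi(y)^TB(Py)\ge c\sigma\phi(y)-CD. \tag{8}$$

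**Proof.** Let $j$ be an index attaining the maximum. Write $p:=Py$, and let $\bar z,\bar s$ be the coordinates and averages of $p$.

(i) We have $V_j\ge V_{m+1}=(50+\sigma)W_{m+1}>0$. Positivity of $V_j$ forces $\sigma h\sum_{i\ge j}W_i\psi(z_i)\ge W_j/5$. Jensen's inequality then gives $Q\ge W_j/25$. Since $V_j\le51W_j$ and $Q\le1/4$,

$$W_j\le25Q,\qquad\sqrt Q\le\phi\le36\sqrt Q,\qquad\sqrt{W_{m+1}}\le\phi\le8. \tag{9}$$

Because $\bar z$ is nondecreasing, $W_i\bar z_i\le\sigma h\sum_{l\ge i}W_l\bar z_l$. By Lemma 5.1(ii),

$$\|B(p)\|^2\le\sum_{i\ge1}W_i\bar z_i(\bar s_{i+1}-\bar s_i)\le\sigma h\sum_{l\ge1}W_l\bar z_l\bar s_{l+1}\le4Q(p).$$

The function $\sqrt Q$ is $\sqrt\sigma$-Lipschitz. Therefore

$$\|B(p)\|\le2\sqrt{Q(y)}+2D. \tag{10}$$

(ii) Almost everywhere, $2\phi\nabla\phi=\nabla Q+\nabla V_j$. With $v_{m+1}:=0$, inequality (7) gives

$$2\phi\,|\nabla\phi^Tv|\le2\sqrt{\sigma Q}\,\|v\|+\sqrt{W_j}\big(|v_j|+200\sqrt\sigma\|v\|\big).$$

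Now apply (9) and Lemma 5.1(i).

(iii) For small $\eta_0$, on this set $z_i>1/2$ and $V_i=W_i(50+\sigma z_i)$ for all $i\ge k$. After decreasing $\eta_0$ if necessary, also

$$V_k>V_{k+1}>\dots>V_{m+1}.$$

The claim follows, since $Q,V_1,\dots,V_k$ do not depend on $y_{k+1},\dots,y_m$ there.

(iv) We exclude the null set on which some $z_i$ with $i\le m$ lies in $\{0,\frac12,2\}$, or the gradient formula in (ii) fails. Then

$$\Sigma:=2\phi\,\nabla\phi^TB(p)=\sum_{i\le m}\frac{\partial(Q+V_j)}{\partial z_i}\,(\bar z_i-\bar s_i),$$

and every term is nonnegative. If $D\ge\sigma\sqrt Q/100$, then (8) follows from $\Sigma\ge0$ and (9). We therefore assume $D<\sigma\sqrt Q/100$. By (9), it suffices to prove

$$\Sigma\ge c\sigma Q-CD\sqrt Q. \tag{11}$$

Let $k$ be the first index with $z_k>1/2$. By the proof of (iii), $k\le m$ and $j\le m$. Put $S:=\sigma h\sum_{i<k}W_i\bar z_i^2$. Since $Q(p)\le S+W_k/4$ and $\sqrt Q\le\sqrt{Q(p)}+D$,

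$$Q\le2S+W_k/2. \tag{12}$$

*Case 1: $S+W_k\bar s_k^2\ge2000^{-2}W_k$.* Let $t_i:=\bar z_i^2-\bar s_i^2$, so that $0\le t_i\le2\bar z_i(\bar z_i-\bar s_i)$. Convexity of the square gives $\bar s_{i+1}^2-\bar s_i^2\le ht_i$. Hence

$$W_{i+1}\bar s_{i+1}^2-W_i\bar s_i^2\le hW_i(t_i-\sigma\bar s_i^2)\le hW_i(2t_i-\sigma\bar z_i^2).$$

Summing over $i<k$ yields

$$S+W_k\bar s_k^2\le4h\sum_{i<k}W_i\bar z_i(\bar z_i-\bar s_i).$$

For $i<k$ we have $\partial Q/\partial z_i=2\sigma hW_i\psi(z_i)$ and $|\psi(z_i)-\bar z_i|\le|z_i-\bar z_i|$. Keeping only these terms of $\Sigma$, we obtain

$$\Sigma\ge\tfrac\sigma2(S+W_k\bar s_k^2)-2\sigma D\|B(p)\|.$$

The case assumption, (10) and (12) now give (11).

*Case 2: $S+W_k\bar s_k^2<2000^{-2}W_k$.* Then $\bar s_k<1/2000$ and, by (12), $Q\le W_k$. Consequently $D\le0.01\sigma\sqrt{W_k}$, and

$$|z_i-\bar z_i|\le D/a_i\le0.01\sqrt{W_k/W_i}. \tag{13}$$

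In particular, $\bar z_i\ge0.49$ for all $i\ge k$.

Suppose first that $j>k$. Using $\psi(z_i)\ge0.49-|z_i-\bar z_i|$ for $i\ge k$, together with (7),

$$0\le V_j-V_k\le2\sigma W_k-200\big(0.24(W_k-W_j)-0.01\sigma W_k\big).$$

Thus $W_k-W_j\le\sigma W_k/12$, and so $W_j\ge\frac{23}{24}W_k$. Since $W_k-W_j\ge(j-k)\sigma hW_j$, we get $(j-k)h\le2/23$. Hence

$$\bar s_j\le\bar s_k+(j-k)h\le0.1,\qquad\bar z_j\ge0.49 .$$

Suppose next that $j\le k$. For $i<k$, (13) gives $\psi(z_i)-\frac14\le(\bar z_i-\bar s_i)-\frac15$. Also $h\sum_{j\le i<k}(\bar z_i-\bar s_i)\le\bar s_k$. Therefore

$$0\le V_j-V_k\le\sigma W_j\bar\psi(z_j)-\tfrac12\sigma W_k+0.1\sigma W_j-40(W_j-W_k)\le\sigma W_j\big(\bar\psi(z_j)-0.4\big).$$

Hence $\bar z_j\ge0.39$, while $\bar s_j\le1/2000$.

In both situations $W_j\ge\frac{23}{24}W_k$ and $\bar z_j-\bar s_j\ge1/3$, and (13) gives $0<z_j<2$. The term $\sigma W_j\bar\psi(z_j)$ of $V_j$ thus contributes at least $\sigma W_j/3\ge\sigma Q/4$ to $\Sigma$. This proves (11). □

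### 5.2. A smooth field and a smooth Lyapunov function

For $n>m$ and $x\in\mathbb R^n$, write $y:=(x_1,\dots,x_m)$ and $\omega(x):=\sqrt{1+\|x\|^2}$.

**Proposition 5.3.** *There are $\beta\in(0,1)$ and $K_1$, depending only on $\sigma$ and $m$, such that for every $n>m$ there are $C^\infty$ mappings $G:\mathbb R^n\to\mathbb R^n$ and $\rho:\mathbb R^n\to\mathbb R$ with the following properties.*

**(i)** $\rho\ge2\|G\|$, $\ \rho\ge4\sqrt{W_{m+1}}$, *and* $\rho(0)\le41$.

**(ii)** $\sigma\|v\|^2+\|G'v\|^2+(\nabla\rho^Tv)^2\le C\,v^TG'v$ *for all $v$.*

**(iii)** $\nabla\rho^TG\ge c\sigma\rho$ *wherever* $|x_m|\le\beta\omega$.

**(iv)** *For $1\le k\le m$ there is a smooth function $\rho_k$ on $\mathbb R^n$, depending only on $x_1,\dots,x_k$ and $\|x\|$, that equals $\rho$ near every point with $|x_k|,\dots,|x_m|\le\beta\omega$.*

**(v)** *$\rho$ is a function of $(y,\|x\|)$ that does not depend on $n$. Moreover, $\omega/K_1\le\rho\le K_1\omega$, and the second derivatives of $G$ and $\rho$ have norm at most $K_1/\omega$.*

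**Proof.** Extend $A$ by the identity on the last $n-m$ coordinates, and extend $a$ and $Py$ by zeros. Put

$$D:=\|x-Py\|,\qquad G_0(x):=A(x-a)+x-Py=B(Py)+(A+I)(x-Py).$$

Lemma 5.1(i) remains valid. So do Lemma 5.2(i) and (iv), since $D$ has only increased. By Lemmas 5.1 and 5.2,

$$\|G_0\|\le2\phi+5D,\qquad(x-Py)^TG_0\ge D^2. \tag{14}$$

Let $\eta>0$ be small. Let $\zeta$ have a smooth density supported in $[\eta^3,2\eta^3]^m$, and set

$$\tilde\Gamma(y):=\mathbb E\Gamma(y-\zeta),\qquad\tilde P:=\nabla\tilde\Gamma,\qquad\tilde\phi(y):=\mathbb E\phi(y-\zeta).$$

Let $\chi(x):=\chi_0(\eta\|x\|)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals 1 on $[0,1]$, and vanishes on $[2,\infty)$. With an absolute constant $K\ge11$ chosen below, define

$$G:=A(x-a)+x-\chi\tilde P(y),\qquad\Delta:=\big(\eta^2+\|x\|^2-2\chi\tilde\Gamma(y)\big)^{1/2},\qquad\rho:=K\Delta+5\chi\tilde\phi(y).$$

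In this proof the constants in $\mathcal O(\cdot)$ depend on $\sigma$ and $m$, but not on $x$, $n$ or $\eta$.

Put $\Delta_0:=\sqrt{\eta^2+D^2}$. Where $\|x\|\le1/\eta$, we have $\chi=1$, and smoothing changes $\Gamma$, $P$ and $\phi$ by $\mathcal O(\eta^3)$. Where $\|x\|\ge1/\eta$, we use that $P$ and $\phi$ are bounded, $\Gamma=\mathcal O(\|x\|)$, and $\nabla\chi=\mathcal O(\eta)$ is supported in $\|x\|\le2/\eta$. In both regions,

$$\Delta=\Delta_0(1+\mathcal O(\eta)),\qquad\nabla\Delta=\frac{x-Py}{\Delta_0}+\mathcal O(\eta), \tag{15}$$

$$G=G_0+\mathcal O(\eta\omega),\qquad\chi\tilde\phi=\phi+\mathcal O(\eta\omega),\qquad\rho=KD+5\phi+\mathcal O(\eta\omega). \tag{16}$$

Since $\mathcal C$ is bounded and $\phi$ is bounded below, $\omega=\mathcal O(D+\phi)$. For small $\eta$, the errors in (16) are therefore arbitrarily small relative to $D+\phi$.

(i) This follows from (14), (16), Lemma 5.2(i) and $D(0)=0$.

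(ii) We have $G'=A+M+\mathcal O(\eta)$, where $M:=I-\chi\tilde P'$ is symmetric with eigenvalues in $[0,1]$. For small $\eta$, it follows that

$$v^TG'v\ge\tfrac12(v^TAv+v^TMv).$$

With Lemma 5.1(i), this bounds the first two terms in (ii).

The projection is constant along normal rays, so $P'(y)(y-Py)=0$ almost everywhere. Averaging over $\zeta$ gives $\tilde P'(y)(x-Py)=\mathcal O(\eta^3)$. By (15), $M\nabla\Delta=\nabla\Delta+\mathcal O(\eta)$, and hence

$$(\nabla\Delta^Tv)^2\le Cv^TMv+\mathcal O(\eta^2)\|v\|^2 .$$

Finally, $\nabla(\chi\tilde\phi)=\chi\,\mathbb E\nabla\phi(y-\zeta)+\mathcal O(\eta)$, which is controlled by Lemma 5.2(ii).

(iii) Take $\beta:=\eta^4/4$ and $3\eta^3\le\eta_0$. If $\|x\|\le2/\eta$, then

$$|x_i|\le\beta\omega\quad\Longrightarrow\quad|x_i|<\eta^3\quad\Longrightarrow\quad-\eta_0<x_i-\zeta_i<0. \tag{17}$$

Thus (8) applies at $y-\zeta$ whenever $\chi\ne0$. Using the second expression for $G_0$, the bound $\|\nabla\phi\|\le C$ and (16), we obtain

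$$\nabla(\chi\tilde\phi)^TG\ge c\sigma\phi-C'D-\mathcal O(\eta\omega)$$

with an absolute constant $C'$. By (14) and (15),

$$\nabla\Delta^TG\ge D-\mathcal O(\eta\omega).$$

Choose $K\ge10C'$, and then $\eta$ small. Adding these inequalities with weights $5$ and $K$ proves (iii).

(iv) Define $\rho_k$ by the formula for $\rho$, with $y$ replaced by $(x_1,\dots,x_k,0,\dots,0)$ and $\|x\|$ unchanged. If $\|x\|>2/\eta$, both functions equal $K\sqrt{\eta^2+\|x\|^2}$ near $x$. Otherwise they agree near $x$ by (17), Lemma 5.1(iii) and Lemma 5.2(iii).

(v) Fix $\eta$. The two-sided bound on $\rho$ follows from (16). For $\|x\|\le2/\eta$, the nonlinear terms are smooth functions of $(y,\|x\|^2)$ on a compact set independent of $n$. For $\|x\|\ge2/\eta$, the mapping $G$ is affine and $\rho=K\sqrt{\eta^2+\|x\|^2}$. □

### 5.3. Realizing the Lyapunov function as a residual norm

We now store the excess of $\rho$ over $\|G\|$ in one additional component. The difficulty is that the derivative of the residual norm must not reveal this component.

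**Proposition 5.4.** *There is $\delta_0=\delta_0(\sigma,m)\in(0,\beta)$ such that, for every $n\ge m+2$, some $C^\infty$ mapping $F$ on $\mathbb R^n$ satisfies (A1)–(A2) with $L=C$ and $\mu=c\sigma$, and*

$$\|F(x)\|=\rho(x)\qquad\text{whenever}\quad|x_m|,|x_n|<\delta_0\,\omega(x). \tag{18}$$

**Proof.** Write $x=(\xi,t)$ with $\xi\in\mathbb R^{n-1}$. Let $G$ and $\hat\rho$ be the mappings of Proposition 5.3 in dimension $n-1$, so that $\hat\rho(\xi)=\rho(\xi,0)$. In this proof $\omega$ stands for $\omega(\xi)$. Define

$$q:=\sqrt{\hat\rho^2-\|G\|^2},\qquad b:=-\frac{\hat\rho\nabla\hat\rho+G'G}q. \tag{19}$$

By Proposition 5.3(i), (ii) and (v), we have $q\ge\hat\rho/2$ and $\|b\|\le C$. Also, $\omega\|b'\|$ is bounded independently of $n$. Since $q\nabla q=\hat\rho\nabla\hat\rho-G'^TG$, there is an absolute constant $C_0$ with

$$(\nabla q^Tv)^2\le C_0\,v^TG'v. \tag{20}$$

Choose a smooth $\pi:\mathbb R\to\mathbb R$ with $\pi(s)=s$ on $[-1,1]$, $0\le\pi'\le1$, and $\pi'=0$ outside $[-2,2]$. Choose a smooth $\vartheta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For small $\delta>0$, put

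$$\hat t:=\vartheta\Big(\frac{\xi_m}{\beta\omega}\Big)\,\delta\omega\,\pi\Big(\frac t{\delta\omega}\Big),\qquad Y:=G(\xi)+\hat t\,b(\xi),$$

and define

$$F(\xi,t):=\Big(Y,\ \sqrt{\rho(\xi,\hat t)^2-\|Y\|^2}+(1+C_0)(t-\hat t)\Big). \tag{21}$$

The constants in $\mathcal O(\cdot)$ now depend only on $\sigma$ and $m$. We have $\hat t=\mathcal O(\delta\omega)$, $\nabla_\xi\hat t=\mathcal O(\delta)$ and $\lambda:=\partial_t\hat t\in[0,1]$. Moreover, $\lambda>0$ only where $|\xi_m|\le\beta\omega$.

The square root in (21) equals $q(1+\mathcal O(\delta))$, so $F$ is smooth. Since $\rho$ is even in $t$, Proposition 5.3(v) gives $\nabla\rho(\xi,\hat t)=(\nabla\hat\rho,0)+\mathcal O(\delta)$. Differentiating (21), we obtain

$$J=(1-\lambda)J_0+\lambda J_1+\mathcal O(\delta),$$

where

$$J_0:=\begin{pmatrix}G'&0\\ \nabla q^T&1+C_0\end{pmatrix},\qquad J_1:=\begin{pmatrix}G'&b\\ \nabla q^T&-G^Tb/q\end{pmatrix}.$$

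Both matrices have norm at most $C$. By (20), the quadratic form of $J_0$ at $(v,s)$ is at least

$$\tfrac12v^TG'v+s^2\ge c\sigma(\|v\|^2+s^2).$$

It remains to consider $J_1$ where $|\xi_m|\le\beta\omega$. Let $E:=(G,q)$, so that $\|E\|=\hat\rho$. By (19),

$$J_1^TE=(\hat\rho\nabla\hat\rho,0),$$

and the first block of $J_1E$ is $-\hat\rho\nabla\hat\rho$. Since $q>0$, every vector can be written as $w=(v,0)+sE$. The two cross terms in $w^TJ_1w$ cancel. Hence, by Proposition 5.3(ii)–(iii),

$$w^TJ_1w=v^TG'v+s^2\hat\rho\,\nabla\hat\rho^TG\ge c\sigma\big(\|v\|^2+s^2\hat\rho^2\big)\ge\tfrac12c\sigma\|w\|^2 .$$

For sufficiently small $\delta$, this proves (A1)–(A2).

Finally, take $\delta_0:=\min(\delta,\beta)/4$. Under the conditions in (18), $\omega(x)\le2\omega(\xi)$ and hence $\hat t=t$. Then (21) gives $\|F(x)\|=\rho(x)$. □

### 5.4. Lower complexity bounds

**Theorem 5.5.** *There are absolute constants $\kappa_0,c_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $0<\varepsilon\le1/144$ and $n\ge n_0(\kappa,\varepsilon)$. For every randomized algorithm making at most $c_0\kappa^3\log\varepsilon^{-1}$ full evaluations, there is a $C^\infty$ mapping satisfying (A1)–(A2) on which it outputs an $\varepsilon$-approximate solution with probability at most $1/4$.*

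**Proof.** The mapping $F$ of Proposition 5.4 has condition number at most $C_1/\sigma$, for an absolute constant $C_1$. Set

$$\kappa_0:=2C_1,\qquad\sigma:=C_1/\kappa,\qquad m:=\Big\lfloor\sigma^{-3}\log\frac1{12\varepsilon}\Big\rfloor .$$

Then $m-1\ge c_0\kappa^3\log\varepsilon^{-1}$ for a suitable $c_0$, and

$$\sqrt{W_{m+1}}=(1-\sigma^3)^{m/2}\ge e^{-\sigma^3m}\ge12\varepsilon .$$

Multiplying $F$ by a constant gives the prescribed $L$ and $\mu$. This does not affect relative residuals, so we suppress the factor.

Let $U=(u_1,\dots,u_n)$ be a uniformly random orthogonal matrix, and put $F_U(x):=UF(U^Tx)$. Fix the seed of the algorithm. Denote its evaluation points by $x^1,\dots,x^{m-1}$ and its output by $x^m$.

Consider first a simulated run, in which the $k$th evaluation is answered with the value and derivatives of $\frac12\rho_k(U^Tx)^2$. This answer depends on $U$ only through $u_1,\dots,u_k$. Hence $x^k$ is determined by $u_1,\dots,u_{k-1}$. Given these vectors, each $u_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. By (2), the event

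$$|u_i^Tx^k|<\delta_0\,\omega(x^k)\qquad\text{for all }k\le m\text{ and }i\in\{k,\dots,m\}\cup\{n\} \tag{22}$$

fails with probability at most $2m(m+1)e^{-(n-m)\delta_0^2/2}$. Since $\delta_0$ does not depend on $n$, this is at most $1/4$ for $n\ge n_0(\kappa,\varepsilon)$.

On the event (22), Propositions 5.3(iv) and 5.4 show that $\|F_U(x)\|=\rho_k(U^Tx)$ near $x^k$. By induction on $k$, the true and simulated runs coincide. Proposition 5.3(i) now gives

$$\|F_U(x^m)\|\ge4\sqrt{W_{m+1}}\ge48\varepsilon>41\varepsilon\ge\varepsilon\|F_U(0)\|.$$

Averaging over the seed, and then choosing a suitable $U$, completes the proof. □

Theorems 4.4(i) and 5.5 match up to an absolute constant. The last result shows that randomization is indispensable for norm evaluations.

**Theorem 5.6.** *Let $\kappa=L/\mu>1$. Suppose that a deterministic algorithm makes at most $N$ norm evaluations, where*

$$N+2\le\exp\Big(\frac n{36}\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Big).$$

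*Then there is a $C^\infty$ mapping satisfying (A1)–(A2) for which every evaluated point and the output have residual norm at least $\|F(x_0)\|>0$.*

**Proof.** Put $\theta:=\frac{\kappa-1}{3(\kappa+1)}$. By scaling and translation, assume $L=1+3\theta$, $\mu=1-3\theta$ and $x_0=0$.

Answer every evaluation at $x$ by $\sqrt{1+\|x\|^2}$. Let $X$ consist of $0$, the evaluated points and the output. By (2) and a union bound over pairs, there is a unit vector $u$ with

$$|u^T(x-x')|\le\theta\|x-x'\|\qquad\text{for all }x,x'\in X.$$

The function $\varphi(x):=u^Tx+\sqrt{1+(u^Tx)^2}$ is therefore $2\theta$-Lipschitz on the finite set $X$. Extend it from $X$ to $\mathbb R^n$ with the same constant, mollify it, and restore its values on $X$ by small bump functions. This gives a $C^\infty$ extension $\tilde\varphi$ with $\|\nabla\tilde\varphi\|\le3\theta$.

The mapping $F(x):=x-\tilde\varphi(x)u$ satisfies (A1)–(A2). On $X$,

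$$\|F(x)\|^2=\|x\|^2+\big(\varphi(x)-u^Tx\big)^2-(u^Tx)^2=1+\|x\|^2 .$$

Thus $F$ reproduces all answers, and no point of $X$ improves on $0$. □

For fixed $\kappa$ and $\varepsilon$, exponential growth in $n$ is also sufficient. Indeed, the step $-\mu L^{-2}F(x)$ reduces $\|F(x)\|$ by the factor $\sqrt{1-\kappa^{-2}}$, and its length is known from $\|F(x)\|$. Trying steps of this length along a $1/(4\kappa)$-net of at most $(1+8\kappa)^n$ directions reduces the residual norm by the factor $1-1/(4\kappa^2)$.

## 6. Conclusion

For Lipschitz strongly monotone equations, replacing the residual vector by its norm raises the dimension-free evaluation complexity from order $\kappa$ to order $\kappa^3$, even when all derivatives of the merit function are supplied. One inertial direction with a random extrapolation step size attains this order. The same method needs $\mathcal O(n\kappa^3\log\varepsilon^{-1})$ residual norms, whereas no deterministic method using only these norms is polynomial in $n$.

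Two questions are not settled here. We do not know whether the product $n\kappa^3$ is necessary for norm evaluations. We also do not know whether the exponent $3/2$ is optimal under (A3) with $H\asymp L^2$, because the mappings in Theorem 5.5 do not satisfy such a curvature bound.
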